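# Multi-Agent Only-Knowing with Quantifying-In: The Monodic Fragment

Claude

*Autonomous unpublished manuscript*

## Abstract

Belle and Lakemeyer gave a possible-world semantics for first-order multi-agent only-knowing, and a sound and complete axiomatization of its propositional fragment. We extend their completeness theorem to all *monodic* sentences, in which each modal subformula has at most one free variable. The language has infinitely many predicates of every arity, equality and standard names, but no function symbols. Our system retains stratified consistency conditions and has one infinitary rule. This rule cannot be dropped: with two or more agents, validity of monodic sentences of depth at most $t\ge1$ is $\Pi^0_{t+1}$-complete. No system of this kind is complete once a second free variable is admitted. On the other hand, validity is decidable for monodic sentences that are guarded, and for those that use two variables and counting quantifiers.

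## 1 Introduction

Levesque (1990) proposed only-knowing as a way to say, within a monotonic logic, that a knowledge base is all that an agent believes. The logic is first-order, and its typical uses involve quantifying into modal operators. The default that birds fly, for example, is $\forall x(\mathit{Bird}(x)\land\neg L\neg \mathit{Fly}(x)\supset \mathit{Fly}(x))$. With many agents, Alice may assume that Bob knows none of her secrets except those she knows him to know: $\forall x(\neg L_aL_bS(x)\supset\neg L_bS(x))$.

The published completeness theorems do not reach such sentences. Halpern and Lakemeyer (1995) showed that Levesque's first-order axioms are incomplete, and that no complete axiomatization is recursive. The multi-agent systems of Halpern and Lakemeyer (2001) and Waaler (2004) are propositional. Belle and Lakemeyer (2010) found a first-order multi-agent semantics, based on $k$-structures, but they too axiomatize only the propositional fragment. Later work has added common knowledge to the semantics (Belle and Lakemeyer 2015; Cramer, Pollaci and Bogaerts 2023). On the computational side, Rosati (2000) showed that single-agent only-knowing preserves the decidability of first-order fragments, provided that quantifying-in is excluded.

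Here we treat all sentences whose modal subformulas have at most one free variable. These are called *monodic*, and they include both defaults above. We prove three results for the $k$-structure semantics.

1. The monodic sentences have a sound and complete axiomatization (Theorem 4.5). Apart from standard quantifier principles, it needs a generalization of Levesque's axiom **A5** and one infinitary rule.
2. With at least two agents, monodic validity at depth $t\ge1$ is $\Pi^0_{t+1}$-complete (Theorem 5.2). Hence consistency conditions of lower depth cannot replace the infinitary rule. With two free variables, even such rules do not suffice (Proposition 5.4).
3. Validity is decidable for guarded monodic sentences, and for two-variable monodic sentences with counting (Theorem 6.3).

Monodicity, and the replacement of modal subformulas by unary predicates, are due to Hodkinson, Wolter and Zakharyaschev (2000) and Wolter and Zakharyaschev (2001). Artale et al. (2025) count types to decide the monodic guarded and two-variable counting fragments of $\mathsf K_n$ and $\mathsf{S5}_n$. We also count types. The additional difficulty is that the two operators of only-knowing together range over *all* possibilities. A sentence can therefore assert that a lower-depth sentence has no model with given type counts, and such assertions can be nested.

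Section 2 reviews the semantics, and Section 3 characterizes monodic satisfiability. Section 4 gives the proof theory. Sections 5 and 6 treat its limits and the decidable fragments. Two auxiliary proofs are in the appendix.

## 2 Quantified $k$-structures

The language is first-order with equality and a countably infinite set of standard names. It has countably infinitely many predicates of every arity, including $0$, and no function symbols. For each agent $i$ from a fixed finite set there are operators $L_i$ and $N_i$, and $\Box_i$ stands for either. We abbreviate
$$O_i\alpha=L_i\alpha\land N_i\neg\alpha,\qquad U_i\alpha=L_i\alpha\land N_i\alpha .$$
Formulas that differ only in their bound variables are identified. The notation $\varphi(x)$ indicates that no variable other than $x$ is free.

**Definition 2.1.** A formula is *monodic* if each subformula $\Box_i\varphi$ has at most one free variable. It is *objective* if it has no modal operators, and *$i$-objective* if none of its outermost modal operators belongs to $i$. It is *$i$-subjective* if all of them belong to $i$ and no predicate other than $=$ occurs outside their scope. A predicate is *shallow* in a formula if it never occurs there within the scope of a modal operator.

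The *$i$-depth* $d_i$ is $0$ on atoms and equalities, is unchanged by $\neg$ and $\forall$, and is the maximum over disjuncts. Further, $d_i(\Box_j\alpha)=0$ for $j\ne i$, and
$$d_i(\Box_i\alpha)=\max\big(\{1,d_i(\alpha)\}\cup\{1+d_j(\alpha)\mid j\neq i\}\big).$$
The *depth* of $\alpha$ is $d(\alpha)=\max_i d_i(\alpha)$.

Depth thus counts alternations between agents. The two defaults in the introduction have depths $1$ and $2$.

**Definition 2.2** (Belle and Lakemeyer 2010)**.** A *world* is a set of ground atoms. The only $0$-structure is a placeholder $\{\}$. For $k\geq1$, let $\mathbb S_i^k$ be the set of *possibilities* $p=\langle w,(e_j)_{j\ne i}\rangle$, where $w$ is a world and $e_j$ is a $(k-1)$-structure for $j$. A *$k$-structure for $i$* is any subset of $\mathbb S_i^k$.

A *model* $M$ of *levels* $\bar k$ consists of a world and a $k_i$-structure $e_i$ for each $i$. It interprets $\alpha$ if $\bar k$ is *adequate* for $\alpha$, meaning that $k_i\ge d_i(\alpha)$ for all $i$.

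Atoms are evaluated at the world, equality is identity of names, and quantifiers range over names. Writing $(e_i,p)$ for the model formed from $e_i$ and $p$, we have:

- $M\models L_i\alpha$ iff $(e_i,p)\models\alpha$ for all $p\in e_i$;
- $M\models N_i\alpha$ iff $(e_i,p)\models\alpha$ for all $p\in\mathbb S_i^{k_i}\setminus e_i$.

So $U_i$ ranges over all possibilities while $e_i$ stays fixed. The *extension* of $\varphi(x)$ in $M$ is $\{n\mid M\models\varphi(n)\}$.

A sentence is *valid* if it is true in all models of adequate levels, and *satisfiable* if it is true in one. Theorem 3.6 shows that, for monodic sentences, we may equally fix any one adequate $\bar k$. This includes the levels used by Belle and Lakemeyer, whose $i$-depth is at least ours.

**Lemma 2.3.**

1. The truth of an $i$-subjective sentence depends only on $e_i$, and that of an $i$-objective sentence does not depend on $e_i$. Reinterpreting, in the world of $M$, a predicate that does not occur in $\alpha$ does not affect the truth of $\alpha$.
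2. Let unary predicates $\bar P$ be shallow in $\theta$. Obtain $M'$ from $M$ by reinterpreting each $P_l$, in the world, as the extension of $\psi_l(x)$ in $M$. Then $M\models\theta[\bar\psi/\bar P]$ iff $M'\models\theta$.
3. If $h$ is a permutation of the names, then $M\models\alpha$ iff $hM\models h\alpha$.

*Proof.* The truth of a sentence $\Box_i\varphi$ depends on $e_i$ alone. Items 1 and 2 follow by induction, treating outermost modal subformulas as atoms. For item 3, $h$ acts bijectively on worlds and hence, inductively, on each $\mathbb S_i^k$. It therefore maps the complement of $e_i$ onto the complement of $he_i$. The claim follows by induction on $\alpha$. ∎

In view of item 1, we write $p\models\theta$ when $\theta$ is $i$-objective and $p\in\mathbb S_i^k$ with $k>d(\theta)$.

By the Löwenheim–Skolem theorem, an objective sentence is valid iff it follows classically from the inequalities between distinct names. Objective validity is thus recursively enumerable.

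## 3 Monodic Only-Knowing

The propositional completeness proofs use a normal form in which no agent's operators are directly nested. That reduction fails with quantifying-in, as in $L_a\exists x(P(x)\land\neg L_aP(x))$. We instead record how many names satisfy each combination of modal subformulas.

Let $\mathbb N_\infty=\mathbb N\cup\{\infty\}$, and let $R$ be a binary predicate. For finite $m$, let $\mathit{Card}_m(\varphi,R)$ be $\exists^{=m}x\,\varphi(x)$. Let $\mathit{Card}_\infty(\varphi,R)$ be
$$\forall x\big(\varphi(x)\supset\exists y(\varphi(y)\land R(x,y))\big)\ \land\ \forall y\,\exists^{\le1}x\,R(x,y)\ \land\ \exists y\big(\varphi(y)\land\forall x\,\neg R(x,y)\big).$$
This sentence implies that the extension of $\varphi$ is infinite. Conversely, if that extension is infinite and $R$ does not occur in $\varphi$, then reinterpreting $R$ in the world makes the sentence true.

**Definition 3.1.** Fix finite sets $\mathbf P$ of unary predicates and $D$ of names.

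- A *color* $c(x)$ is a conjunction choosing $P(x)$ or $\neg P(x)$ for each $P\in\mathbf P$, and $x=n$ or $x\ne n$ for each $n\in D$.
- A *coloring* $f$ assigns a set of names to each $P\in\mathbf P$, and thereby a color to each name. We write $p[f]$ for $p$ with $\mathbf P$ reinterpreted by $f$ in its world.
- A *census* $\kappa$ maps colors to $\mathbb N_\infty$. The census *of $f$* counts the names of each color. A census is *proper* if it is the census of some coloring.

Given distinct binary predicates $R_c$, we put $\chi_\kappa=\bigwedge_c\mathit{Card}_{\kappa(c)}(c,R_c)$.

Note that $\chi_\kappa$ is satisfiable iff $\kappa$ is proper.

**Lemma 3.2.** Let $f$ have census $\kappa$, let $\theta$ be an $i$-objective sentence whose names are in $D$, and let $k>d(\theta)$.

1. If some $p\in\mathbb S_i^k$ satisfies $\chi_\kappa\land\theta$, then $p'[f]\models\theta$ for some $p'\in\mathbb S_i^k$.
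2. The converse holds if no $R_c$ occurs in $\theta$.

*Proof.* For item 1, the world of $p$ gives $\mathbf P$ a coloring with census $\kappa$. Bijections between corresponding color classes combine into a permutation $h$ carrying this coloring to $f$. Each $n\in D$ is alone in its class, whose color contains $x=n$, so $h$ fixes $D$ pointwise. Take $p'=hp$ and apply Lemma 2.3. For item 2, reinterpret the $R_c$ in the world of $p'[f]$. ∎

Fix a name $n_0$ once and for all.

**Definition 3.3.** An *$i$-context* is a finite set $\Delta$ of monodic formulas $\mu(x)=\Box_i\varphi(x)$ with the following closure property. Each outermost modal subformula of such a $\varphi$ that belongs to $i$ is again in $\Delta$, after renaming its free variable, if any, to $x$.

A context comes with a finite set $D$ containing $n_0$ and the names in $\Delta$. It also comes with distinct predicates $\mathbf P=\{P_\mu\mid\mu\in\Delta\}$ and $R_c$ that do not occur in $\Delta$.

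A sentence $\theta$ is *admissible* if it is monodic and $i$-objective, its names are in $D$, and every $P_\mu$ is shallow in it. We write $\theta[\Delta]$ for the result of substituting $\mu$ for each $P_\mu$. A structure $e$ for $i$ *induces* the coloring that assigns to $P_\mu$ the extension of $\mu$ under $e$.

For $\mu=\Box_i\varphi\in\Delta$, obtain $\varphi^*$ by replacing each outermost modal subformula $\nu(y)$ of $\varphi$ that belongs to $i$ with $P_\nu(y)$. If $\nu$ is closed, use $P_\nu(n_0)$. Then $\varphi^*$ is $i$-objective, $\varphi^*[\Delta]=\varphi$, and $d(\varphi^*)<d(\mu)$. For $\Box\in\{L,N\}$ put
$$\Theta_\Box=\bigwedge_{\mu=\Box_i\varphi\,\in\,\Delta}\forall x\big(P_\mu(x)\supset\varphi^*(x)\big),\qquad \tau=\Theta_L\lor\Theta_N .$$
For $\mu=\Box_i\varphi\in\Delta$ and a color $c$ containing $\neg P_\mu(x)$, put
$$\eta_{\mu,c}=\Theta_\Box\land\exists x\big(c(x)\land\neg\varphi^*(x)\big).$$
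These sentences are admissible and mention no $R_c$. Intuitively, $\tau$ says that a possibility can be placed inside or outside the epistemic state. The sentence $\eta_{\mu,c}$ describes a counterexample to $\mu$ at a name of color $c$.

**Definition 3.4.** Let $k\ge1$, and $k\ge d(\mu)$ for all $\mu\in\Delta$. A proper census $\kappa$ is *$k$-coherent* if

- **(C1)** no member of $\mathbb S_i^k$ satisfies $\chi_\kappa\land\neg\tau$, and
- **(C2)** some member of $\mathbb S_i^k$ satisfies $\chi_\kappa\land\eta_{\mu,c}$, whenever $c$ contains $\neg P_\mu(x)$ and $\kappa(c)>0$.

**Theorem 3.5.** For such $k$, a coloring $f$ is induced by a $k$-structure iff its census is $k$-coherent.

*Proof.* Suppose $e$ induces $f$. By Lemma 2.3, for all $\Box_i\varphi\in\Delta$, all $p$ and all $n$,
$$(e,p)\models\varphi(n)\quad\text{iff}\quad p[f]\models\varphi^*(n).\tag{1}$$
So $p[f]\models\Theta_L$ for $p\in e$, and $p[f]\models\Theta_N$ for $p\notin e$. Lemma 3.2(1) gives (C1). If $n$ has a color $c$ containing $\neg P_\mu(x)$, then $\mu(n)$ is false. A possibility $p$ witnessing this has $p[f]\models\eta_{\mu,c}$, and Lemma 3.2(2) gives (C2).

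Conversely, suppose the census is $k$-coherent. By (C1) and Lemma 3.2(2), $p[f]\models\tau$ for every $p$. Moreover, for $\mu=\Box_i\varphi\in\Delta$ and $n\notin f(P_\mu)$,
$$\text{some }p\text{ has }p[f]\models\Theta_\Box\land\neg\varphi^*(n).\tag{2}$$
Indeed, (C2) and Lemma 3.2(1) give this for some name $n'$ with the color of $n$. If $n'\ne n$, then neither is in $D$, and transposing them preserves $f$. Lemma 2.3(3) then gives (2).

Take a $0$-ary predicate $q$ that does not occur in $\Delta$, and let
$$e=\{p\in\mathbb S_i^k\mid p[f]\models\Theta_L\land(\neg\Theta_N\lor q)\}.$$
If $p\in e$, then $p[f]\models\Theta_L$. If $p\notin e$, then $p[f]\models\Theta_N$, because $p[f]\models\tau$.

We show by induction on the length of $\mu=\Box_i\varphi$ that its extension under $e$ is $f(P_\mu)$. Only predicates $P_\nu$ for shorter $\nu$ occur in $\varphi^*$, so (1) holds for $\varphi$ by the induction hypothesis.

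If $n\in f(P_\mu)$, then $p[f]\models\Theta_\Box$ implies $p[f]\models\varphi^*(n)$, and hence $\mu(n)$ holds. If $n\notin f(P_\mu)$, take $p$ from (2). In its world, make $q$ true if $\Box=L$ and false if $\Box=N$. This preserves (2). It puts $p$ inside $e$ in the first case and outside $e$ in the second, so $\mu(n)$ fails. ∎

The use of $q$ adapts the independent formula in the propositional proofs of Halpern and Lakemeyer (2001) and Belle and Lakemeyer (2010).

### 3.1 On Validity

Let $\alpha$ be a monodic sentence, and let $I$ be the set of agents with an outermost operator in $\alpha$. For $i\in I$, let $\Delta_i$ be the least $i$-context containing the outermost modal subformulas of $\alpha$ that belong to $i$. Its members have depth at most $d_i(\alpha)$.

We use a common set $D$ containing the names in $\alpha$. The auxiliary predicates of different contexts are distinct and do not occur in $\alpha$. Replacing all outermost modal subformulas of $\alpha$ by their predicates, as above, gives an objective sentence $\alpha^\circ$.

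**Theorem 3.6.** Let $\bar k$ be adequate for the monodic sentence $\alpha$.

1. $\alpha$ has a model of levels $\bar k$ iff there are $k_i$-coherent censuses $\kappa_i$ for $\Delta_i$ such that $\alpha^\circ\land\bigwedge_{i\in I}\chi_{\kappa_i}$ holds at some world.
2. Whether $\alpha$ has such a model does not depend on $\bar k$.

*Proof.* Given a model of $\alpha$, let $\kappa_i$ be the census of the coloring induced by $e_i$. It is $k_i$-coherent by Theorem 3.5. Reinterpreting the auxiliary predicates gives the required world.

Conversely, such a world gives the predicates of $\Delta_i$ a coloring with census $\kappa_i$. By Theorem 3.5, some $k_i$-structure induces it. These structures and the world satisfy $\alpha$ by Lemma 2.3(2). The structures of agents outside $I$ are arbitrary.

Item 2 follows by induction on $d(\alpha)$, the objective case being immediate. The conditions in Definition 3.4 ask whether certain monodic sentences of smaller depth have models of given adequate levels. By hypothesis, the answers do not depend on those levels. Now apply item 1. ∎

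We may therefore simply say *coherent*.

Belle and Lakemeyer argue for independence of levels by projecting structures to lower levels (their Lemma 2.4). We do not use that lemma, because projection need not preserve $N_i$. The $2$-structure pairing every world with the empty structure for Bob falsifies $N_a\bot$, while its projection satisfies it.

## 4 Proof Theory

All formulas in derivations are monodic sentences. The system $AX^0$ has the following axioms.

- **A1.** $\theta[\bar\psi/\bar P]$, where $\theta$ is a valid objective sentence, the $P_l$ are unary, and the $\psi_l(x)$ are monodic.
- **A2.** $L_i(\alpha\supset\beta)\supset(L_i\alpha\supset L_i\beta)$.
- **A3.** $N_i(\alpha\supset\beta)\supset(N_i\alpha\supset N_i\beta)$.
- **A4.** $\sigma\supset L_i\sigma\land N_i\sigma$, for $i$-subjective $\sigma$.
- **BF.** $\forall x\,\Box_i\varphi\supset\Box_i\forall x\,\varphi$.

Its rules are modus ponens (**MP**), necessitation for $L_i$ and $N_i$ (**NEC**), and the following two.

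- **UG.** From $\varphi(n)$ for every name $n$ in $\varphi$ and for one name not in $\varphi$, infer $\forall x\,\varphi$.
- **CNT.** From $\mathit{Card}_m(\varphi,R)\supset\alpha$ for every $m\in\mathbb N_\infty$, infer $\alpha$, provided that $R$ occurs in neither $\varphi$ nor $\alpha$.

**A1** supplies first-order reasoning, and **UG** is Levesque's generalization rule (Levesque and Lakemeyer 2001). **CNT** is an $\omega$-rule, a case distinction on the number of names satisfying $\varphi$. Its use of a fresh symbol is in the manner of Gabbay (1981).

A *theorem* is a member of the least set that contains the axioms and is closed under the rules. A sentence is *consistent* if its negation is not a theorem. Following Belle and Lakemeyer, we add Levesque's axiom in stages, here indexed by depth. The system $AX^{t+1}$ extends $AX^t$ by:

- **A5$^{t+1}$.** $\chi_\kappa[\Delta]\supset\big(N_i\theta[\Delta]\supset\neg L_i\theta[\Delta]\big)$, where $\Delta$ is an $i$-context, $\theta$ is admissible of depth at most $t$, and $\chi_\kappa\land\neg\theta$ is $AX^t$-consistent.

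The consequent is equivalent to $\neg U_i\theta[\Delta]$. Unlike in earlier versions of **A5**, the sentence $\theta[\Delta]$ may quantify into $i$'s own beliefs.

The soundness of each stage depends on the completeness of the preceding one.

**Lemma 4.1.** $AX^0$ is sound. If $AX^t$ is sound and proves every valid monodic sentence of depth at most $t$, then $AX^{t+1}$ is sound.

*Proof.* **A1** and **A4** are valid by Lemma 2.3, and **A2**, **A3** and **BF** by the truth conditions.

By Theorem 3.6, a rule can be checked at levels adequate for all its premises and its conclusion. Then **MP** and **NEC** are immediate, and **UG** follows from Lemma 2.3(3). For **CNT**, suppose $M\not\models\alpha$, and let $m$ be the size of the extension of $\varphi$ in $M$. Reinterpreting $R$ in the world makes $\mathit{Card}_m(\varphi,R)$ true and leaves $\alpha$ false. So one premise is not valid.

It remains to consider **A5$^{t+1}$**. By assumption, $\chi_\kappa\land\neg\theta$ is satisfiable. Let $M$ be adequate for the axiom, with $M\models\chi_\kappa[\Delta]$. Then $k_i>d(\theta)$, and the coloring $f$ induced by $e_i$ has census $\kappa$. By Theorem 3.6 and Lemma 3.2(1), some $p\in\mathbb S_i^{k_i}$ has $p[f]\models\neg\theta$. Hence $(e_i,p)\models\neg\theta[\Delta]$, and $M\models\neg U_i\theta[\Delta]$. ∎

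Completeness needs three lemmas, each about a fixed $i$-context $\Delta$. We use first-order reasoning and the normality of $L_i$ and $N_i$ without comment.

**Lemma 4.2.** Suppose no $R_c$ occurs in $\alpha$. If $AX^t\vdash\chi_\kappa[\Delta]\supset\alpha$ for every proper $\kappa$, then $AX^t\vdash\alpha$.

*Proof.* For improper $\kappa$, the sentence $\neg\chi_\kappa[\Delta]$ is an instance of **A1**. So the hypothesis holds for every census. List the colors as $c_1,\dots,c_r$ and fix the values of $\kappa$ on the first $r-1$. For each $m\in\mathbb N_\infty$ we can derive
$$\mathit{Card}_m(c_r[\Delta],R_{c_r})\supset\Big(\bigwedge_{l<r}\mathit{Card}_{\kappa(c_l)}(c_l[\Delta],R_{c_l})\supset\alpha\Big).$$
**CNT** removes the first antecedent. Repeat for the remaining colors. ∎

**Lemma 4.3.** $AX^0$ proves $U_i\tau[\Delta]$. If $c$ contains $\neg P_\mu(x)$, it also proves $\exists x\,c[\Delta]\supset\neg U_i\neg\eta_{\mu,c}[\Delta]$.

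*Proof.* Let $\mu=\Box_i\varphi\in\Delta$ and let $n$ be a name. The sentence $\Box_i(\mu(n)\supset\varphi(n))$ follows from $\mu(n)$ by normality, and from $\neg\mu(n)$ by **A4**. It is therefore a theorem. By **UG** and **BF**, so is $\Box_i\forall x(\mu\supset\varphi)$. Thus
$$\vdash L_i\Theta_L[\Delta]\quad\text{and}\quad\vdash N_i\Theta_N[\Delta],\tag{3}$$
which gives the first claim.

For the second, write $\eta$ for $\eta_{\mu,c}[\Delta]$ and $\gamma_n$ for $c[\Delta](n)$. By **A1**,
$$\vdash\Theta_\Box[\Delta]\land\neg\eta\land\gamma_n\supset\varphi(n).$$
Since $\gamma_n$ is $i$-subjective, **NEC**, **A4** and (3) give $\vdash\gamma_n\land U_i\neg\eta\supset\mu(n)$. But $\neg\mu(n)$ is a conjunct of $\gamma_n$. So $\vdash\gamma_n\supset\neg U_i\neg\eta$ for every $n$, and **UG** finishes the proof. ∎

The sentence $\chi_\kappa[\Delta]$ is not $i$-subjective, since it mentions the $R_c$. The next lemma shows that its consequences can nevertheless be moved under $i$'s operators.

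**Lemma 4.4.** Let $t\ge1$, let $\kappa$ be proper, and suppose no $R_c$ occurs in $\beta$. If $AX^t\vdash\chi_\kappa[\Delta]\supset\beta$, then $AX^t\vdash\chi_\kappa[\Delta]\supset U_i\beta$.

*Proof.* Let $\chi'$ be $\chi_\kappa$ with each $R_c$ replaced by a new predicate $R'_c$. Let $\sigma$ be the $i$-subjective sentence $\neg U_i\neg\chi'[\Delta]$. The sentence $\chi_\kappa\land\chi'$ is satisfiable, and hence $AX^0$-consistent. So **A5$^1$**, with $\theta=\neg\chi'$, gives
$$\vdash\chi_\kappa[\Delta]\supset\sigma.\tag{4}$$

Let $\lambda\ne\kappa$ be a census, and choose $c$ with $\lambda(c)\ne\kappa(c)$. Let $\rho$ be $\exists^{=\lambda(c)}x\,c$ if $\lambda(c)$ is finite, and $\neg\exists^{=\kappa(c)}x\,c$ otherwise. Both $\chi_\lambda\supset\rho$ and $\rho\supset\neg\chi'$ are valid objective sentences, and $\rho[\Delta]$ is $i$-subjective. By **A1**, **A4** and **NEC**, we get $\vdash\chi_\lambda[\Delta]\supset\neg\sigma$.

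Together with the hypothesis, this gives $\vdash\chi_\lambda[\Delta]\supset(\sigma\supset\beta)$ for every $\lambda$. No $R_c$ occurs in $\sigma\supset\beta$, so Lemma 4.2 gives $\vdash\sigma\supset\beta$. By **NEC** and **A4**, $\vdash\sigma\supset U_i\beta$. Now use (4). ∎

**Theorem 4.5.** For every $t\ge0$ and every monodic sentence $\alpha$ of depth at most $t$,
$$AX^t\vdash\alpha\quad\text{iff}\quad\models\alpha .$$

*Proof.* We prove by induction on $t$ that $AX^t$ is sound and has the following property, which includes completeness.

> $(*_t)$ Let $\alpha$ be a valid monodic sentence of depth at most $t$. Let $\alpha'$ result from substituting monodic formulas $\psi_l(x)$ for unary predicates $Q_l$ that are shallow in $\alpha$. Then $AX^t\vdash\alpha'$.

For $t=0$, this is Lemma 4.1 and **A1**. Assume the claim for $t$. Then $AX^{t+1}$ is sound by Lemma 4.1. Let $\alpha$ and $\alpha'$ be as in $(*_{t+1})$, and write $\vdash$ for provability in $AX^{t+1}$. Form the contexts $\Delta_i$ of $\alpha$, choosing their auxiliary predicates to avoid $\alpha'$ and the $Q_l$ as well.

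We first show that $\vdash\neg\chi_\kappa[\Delta_i]$ whenever $\kappa$ is proper but not coherent. The sentences $\tau$ and $\eta_{\mu,c}$ of $\Delta_i$ have depth at most $t$.

*Case 1: (C1) fails.* Then $\chi_\kappa\land\neg\tau$ is satisfiable, and so $AX^t$-consistent by soundness. By **A5$^{t+1}$**, $\vdash\chi_\kappa[\Delta_i]\supset\neg U_i\tau[\Delta_i]$. Lemma 4.3 now gives $\vdash\neg\chi_\kappa[\Delta_i]$.

*Case 2: (C2) fails for $\mu$ and $c$.* Then $\chi_\kappa\supset\neg\eta_{\mu,c}$ is valid, and the predicates $P_\nu$ are shallow in it. By $(*_t)$, we have $\vdash\chi_\kappa[\Delta_i]\supset\neg\eta_{\mu,c}[\Delta_i]$. Lemma 4.4 turns this into
$$\vdash\chi_\kappa[\Delta_i]\supset U_i\neg\eta_{\mu,c}[\Delta_i].$$
Since $\kappa(c)>0$, we also have $\vdash\chi_\kappa[\Delta_i]\supset\exists x\,c[\Delta_i]$. Again Lemma 4.3 gives $\vdash\neg\chi_\kappa[\Delta_i]$.

Now take any proper censuses $\kappa_i$, for $i\in I$. We claim that
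$$\vdash\bigwedge_{i\in I}\chi_{\kappa_i}[\Delta_i]\supset\alpha'.\tag{5}$$
If some $\kappa_i$ is not coherent, we have just refuted the antecedent. Otherwise, apply Theorem 3.6 to the unsatisfiable sentence $\neg\alpha$. It shows that the objective sentence $\bigwedge_i\chi_{\kappa_i}\supset\alpha^\circ$ is valid. Substitute $\mu$ for each $P_\mu$ and, simultaneously, $\psi_l$ for each $Q_l$. No $Q_l$ occurs in any $\mu$, so the result is the sentence in (5), which is thus an instance of **A1**.

Applying Lemma 4.2 to (5), one agent at a time, gives $\vdash\alpha'$. ∎

Every propositional sentence is monodic. The familiar form of **A5** is recovered by taking $\Delta=\emptyset$: there is then only one proper census, and Lemma 4.2 discharges it.

As an illustration, let $\zeta$ be $\exists x\,\neg(L_bS(x)\equiv L_aS(x))$, which says that Alice and Bob do not know the same secrets. We show that if all Alice knows is that they do, then her beliefs are consistent.

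Take $\Delta=\{L_aS(x)\}$, with predicate $P$, and $\theta=\exists x\,\neg(L_bS(x)\equiv P(x))$, so that $\theta[\Delta]=\zeta$. For every proper $\kappa$, the sentence $\chi_\kappa\land\neg\theta$ is satisfiable. To see this, take a world satisfying $\chi_\kappa$, and let $A$ be the extension of $P$ there. Let Bob's structure consist of all possibilities whose worlds make $S$ true throughout $A$. The derivation is:

1. $\chi_\kappa[\Delta]\supset(N_a\zeta\supset\neg L_a\zeta)$, for each proper $\kappa$  (**A5$^2$**)
2. $N_a\zeta\supset\neg L_a\zeta$  (1, Lemma 4.2)
3. $O_a\neg\zeta\supset N_a\zeta$  (definition of $O_a$, **NEC**, **A3**)
4. $L_a\bot\supset L_a\zeta$  (**NEC**, **A2**)
5. $O_a\neg\zeta\supset\neg L_a\bot$  (2, 3, 4)

With $S(x)$ in place of $L_bS(x)$, line 2 is essentially the sentence that Halpern and Lakemeyer (1995) showed to be unprovable in Levesque's system. The same two steps derive it in $AX^1$.

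## 5 The Limits of Axiomatization

One might hope to avoid the infinitary rule, or to go beyond monodic sentences. We show that neither is possible for systems of the present kind.

Let $P_1,\dots,P_r$ be unary and shallow in $\psi$. Say that $\psi$ *represents* $X\subseteq\mathbb N^r$ if the following holds for all finite sets of names $A_1,\dots,A_r$. The sentence $\psi$ has a model whose world interprets each $P_l$ as $A_l$ iff $(|A_1|,\dots,|A_r|)\in X$. The next lemma is proved in the appendix.

**Lemma 5.1.** For $t\ge1$, every $\Sigma^0_{t+1}$ set is represented by a monodic sentence of depth at most $t$ that uses at most two agents. For $t=1$, one agent suffices.

**Theorem 5.2.** Let $t\ge1$, and if $t>1$ assume that there are at least two agents. The set of valid monodic sentences of depth at most $t$ is $\Pi^0_{t+1}$-complete.

*Proof.* Let $\mathit{Sat}_t$ be the set of satisfiable monodic sentences of depth at most $t$. Then $\mathit{Sat}_0$ is $\Pi^0_1$. Censuses are finite objects, and the conditions of Theorem 3.6 on given censuses can be checked by finitely many lower-depth satisfiability queries. So $\mathit{Sat}_{t+1}$ is recursively enumerable in $\mathit{Sat}_t$. By induction, $\mathit{Sat}_t$ is $\Sigma^0_{t+1}$.

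For hardness, let $\psi$ represent a $\Sigma^0_{t+1}$-complete set $X\subseteq\mathbb N$, as in Lemma 5.1. Then $m\in X$ iff $\psi\land\exists^{=m}x\,P_1(x)$ is satisfiable. ∎

**Corollary 5.3.** Under the same assumptions, consider a sound system with finite derivations. Suppose its axioms and rule instances can be enumerated with an oracle for monodic validity at depths below $t$. Then it is incomplete for monodic sentences of depth at most $t$. In particular, the axioms of $AX^t$ do not suffice without **CNT**.

*Proof.* The oracle is computable from $\emptyset^{(t)}$, so the theorems form a $\Sigma^0_{t+1}$ set. A $\Pi^0_{t+1}$-complete set is not $\Sigma^0_{t+1}$. ∎

Call a system *arithmetical* if its axioms form an arithmetical set and closure under its rules is an arithmetical property of sets of sentences. Each $AX^t$ is arithmetical, by Theorems 4.5 and 5.2.

**Proposition 5.4.** No sound arithmetical system is complete for the sentences whose modal subformulas have at most two free variables, even with one agent.

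*Proof.* A sentence is a theorem iff it belongs to every set that contains the axioms and is closed under the rules. For an arithmetical system, this is a $\Pi^1_1$ condition. So it suffices to show that validity is $\Sigma^1_1$-hard.

Write $x\prec y$ for $L_aQ(x,y)$. Let $\Omega$ be the conjunction of two sentences. The first says that $\prec$ is a strict linear order with a least element, in which every element has an immediate successor. The second is $U_a\iota$, where $\iota$ says that if the unary predicate $X$ contains the least element and is closed under successor, then $X$ holds everywhere.

Under $U_a$, the relation $\prec$ stays fixed while $X$ ranges over all sets of names. Hence $\Omega$ holds iff $\prec$ has order type $\omega$. It has a model at each adequate level: take all possibilities in whose worlds $Q$ includes a fixed order of that type.

Given an arithmetical formula $\varphi(Y)$, let $\varphi'$ say that two new ternary predicates are graphs of operations obeying the recursion equations for addition and multiplication along $\prec$, and that $\varphi(Y)$ holds for them. Then $\Omega\supset\neg U_a\neg\varphi'$ is valid iff $\exists Y\varphi(Y)$ is true in $\mathbb N$. ∎

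## 6 Decidable Fragments

Theorem 5.2 relies on the full strength of first-order logic. For two well-known fragments, Theorem 3.5 instead yields a decision procedure. Equality, names, and arbitrary nesting of all the modal operators remain available.

**Definition 6.1.** A sentence is *two-variable with counting* if its predicates have arity at most two and it can be written with the variables $x,y$ and the quantifiers $\exists^{\ge m}$. It is *guarded* if all quantification has the form $\exists\bar y(G\land\psi)$ or $\forall\bar y(G\supset\psi)$, where $G$ is an atom or equality containing $\bar y$ and all free variables of $\psi$. The guard $x=x$ is allowed.

Let $\mathbf P$ be shallow in $\psi$, and let $D$ contain $n_0$ and the names in $\psi$. The *spectrum* $\mathit{Sp}(\psi,\mathbf P)$ is the set of censuses of the colorings that the worlds of models of $\psi$ give to $\mathbf P$. If no $R_c$ occurs in $\psi$, it is the set of $\kappa$ for which $\chi_\kappa\land\psi$ is satisfiable.

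By a *Presburger formula* we mean a first-order formula over $(\mathbb N_\infty,+,\le,0,1)$. This structure is interpretable in $(\mathbb N,+)$, so its theory is decidable. The objective case, proved in the appendix, is as follows.

**Lemma 6.2.** From an objective sentence $\psi$ of either fragment, and from $\mathbf P$ and $D$, one can compute a Presburger formula defining $\mathit{Sp}(\psi,\mathbf P)$.

**Theorem 6.3.** Validity is decidable for guarded monodic sentences, and for monodic sentences that are two-variable with counting.

*Proof.* We extend Lemma 6.2 to monodic $\psi$ by induction on depth. Form the contexts $\Delta_i$ of $\psi$ with the given $D$, choosing their predicate sets $\mathbf P_i$ disjoint from $\mathbf P$. Let $\mathbf P'=\mathbf P\cup\bigcup_i\mathbf P_i$. By summing over colors, a census $\lambda$ for $\mathbf P'$ determines censuses $\lambda|\mathbf P$ and $\lambda|\mathbf P_i$.

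The proof of Theorem 3.6(1) changes only auxiliary predicates in the world. It therefore shows that $\kappa\in\mathit{Sp}(\psi,\mathbf P)$ iff there is $\lambda\in\mathit{Sp}(\psi^\circ,\mathbf P')$ such that $\lambda|\mathbf P=\kappa$ and each $\lambda|\mathbf P_i$ is coherent. A proper census $\kappa_i$ for $\Delta_i$ is coherent iff
$$\kappa_i\notin\mathit{Sp}(\neg\tau,\mathbf P_i)\quad\text{and}\quad\bigwedge_{\mu,c}\big(\kappa_i(c)=0\ \lor\ \kappa_i\in\mathit{Sp}(\eta_{\mu,c},\mathbf P_i)\big),$$
where $c$ ranges over the colors containing $\neg P_\mu(x)$.

The sentences $\psi^\circ$, $\neg\tau$ and $\eta_{\mu,c}$ lie in the same fragment as $\psi$. Indeed, they arise by replacing modal subformulas with atoms having the same free variables, renaming variables, forming Boolean combinations, and quantifying formulas with at most one free variable. The first is objective, and the others have smaller depth than $\psi$. So Lemma 6.2 and the induction hypothesis yield a Presburger formula for $\mathit{Sp}(\psi,\mathbf P)$.

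Finally, $\alpha$ is valid iff $\mathit{Sp}(\neg\alpha,\emptyset)$ is empty, which is decidable. ∎

In particular, it is decidable whether $O_a\mathit{KB}\supset L_a\beta$ is valid when $\mathit{KB}$ and $\beta$ are monodic and lie in the same one of these fragments. Both fragments contain the two defaults of the introduction.

## 7 Conclusions

The completeness theorem for $k$-structures extends from propositional to monodic sentences. For these sentences, whether a pattern of beliefs about individuals can be realized depends only on its census. Levesque's axiom, relativized to censuses, together with a rule for case distinctions on cardinalities, then captures validity. The exact complexity at each depth shows why that rule is needed, and a second free variable defeats every arithmetical system. For guarded and two-variable counting sentences, the censuses are Presburger definable and validity is decidable.

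We have not determined the exact complexity of these two decidable fragments. Our arguments also use fresh predicates, and so do not cover finite vocabularies.

## Appendix

**Proof of Lemma 5.1.** We first represent each $\Pi^0_1$ set $Y$ by an objective sentence. Write $Y=\{\bar m\mid\mathbb N\models\forall y\,\delta(\bar m,y)\}$, with $\delta$ bounded. The finitely axiomatized theory $\mathrm{PA}^-$ holds in $\mathbb N$. Each of its models has $\mathbb N$ as an initial segment, and bounded formulas are absolute between the two (Kaye 1991, Chapter 2).

Using new predicates for the arithmetic symbols, let $\psi$ say that the names form a model of $\mathrm{PA}^-$ containing elements $\bar z$ such that

- a new predicate $F_l$ is a bijection between $P_l$ and the predecessors of $z_l$, for each $l$, and
- $\forall y\,\delta(\bar z,y)$ holds.

If $\psi$ holds and each $P_l$ has finite size $m_l$, then $z_l$ is the standard number $m_l$, and so $\bar m\in Y$. Conversely, if $\bar m\in Y$, a copy of $\mathbb N$ on the names gives a model for any sets of these sizes.

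Next, suppose a monodic $i$-objective $\psi$ of depth at most $s$ represents $Y\subseteq\mathbb N^{r+1}$. That $P_l$ is a given finite set can be stated by an objective sentence. So, by Theorem 3.6, $\psi$ represents $Y$ at every fixed adequate choice of levels.

Take new predicates $Q_1,\dots,Q_{r+1},R$, and let $\mu_l(x)=L_iQ_l(x)$. Any sets $A_1,\dots,A_{r+1}$ are the extensions of the $\mu_l$ under some structure: take all possibilities in whose worlds each $Q_l$ includes $A_l$. Put $\psi'=\psi[\bar\mu/\bar P]$ and
$$\gamma=\bigwedge_{l\le r}\forall x\big(P_l(x)\equiv\mu_l(x)\big)\ \land\ U_i\neg\mathit{Card}_\infty(\mu_{r+1},R).$$
The last conjunct holds iff the extension of $\mu_{r+1}$ is finite. When all the $\mu_l$ have finite extensions, Lemma 2.3(2) shows that $\neg U_i\neg\psi'$ holds iff the tuple of their sizes is in $Y$. Therefore

- $\gamma\land\neg U_i\neg\psi'$ represents $\{\bar m\mid\exists m'\,(\bar m,m')\in Y\}$, and
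- $\gamma\land U_i\neg\psi'$ represents $\{\bar m\mid\exists m'\,(\bar m,m')\notin Y\}$.

Both sentences are monodic and have depth at most $s+1$. The predicates $P_1,\dots,P_r$ are shallow in them, and they are $j$-objective for $j\ne i$.

Applied to $\Pi^0_1$ sets, the first construction gives all $\Sigma^0_2$ sets at depth $1$. The second takes us from $\Sigma^0_{t+1}$ at depth $t$ to $\Sigma^0_{t+2}$ at depth $t+1$, if we alternate between two agents. ∎

**Proof of Lemma 6.2.** Treat the names in $D$ as constants, and let $\psi^+$ be $\psi$ together with the inequalities between them. The spectrum consists of the censuses of the countably infinite classical models of $\psi^+$.

*Two variables with counting.* We use the following result of Benedikt, Kostylev and Tan (2020, Theorem 4 and Lemma 6), which builds on Kopczyński and Tan (2015).

> Given a constant-free two-variable sentence with counting and finitely many unary predicates, one can compute a Presburger formula defining the vectors of sizes of the Boolean combinations of these predicates in the countably infinite models of the sentence.

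Their lemma gives the sizes of a finer partition, for sentences in Scott normal form. Passing to that form only expands models by new predicates, and the sizes we need are sums of theirs.

To apply the result, replace each $n\in D$ by a new unary predicate $E_n$, and assert $\exists^{=1}x\,E_n(x)$. Rewrite $x=n$ as $E_n(x)$, rewrite $S(x,n)$ as $\exists y(E_n(y)\land S(x,y))$, and treat the other atoms with names likewise. Replace each $0$-ary predicate by $\exists x\,Z(x)$ for a new $Z$. Colors are now Boolean combinations of $\mathbf P$ and the $E_n$.

*Guarded sentences.* Grädel (1999) proved that the guarded fragment with equality and constants has decidable satisfiability and the finite model property. Let $V$ be the set of censuses of the finite or countably infinite models of $\psi^+$. Write $\kappa\sqsubseteq\lambda$ if $\kappa(c)\le\lambda(c)$ for all $c$, with equality whenever $\kappa(c)=0$ or $c$ has a conjunct $x=n$.

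We claim that $V$ is upward closed under $\sqsubseteq$. Let $\mathfrak A\models\psi^+$, and let $u_0$ be an element not named in $D$. Form $\mathfrak B$ by adding finitely or countably many copies $u_1,u_2,\dots$ of $u_0$. For each fact involving $u_0$ and each $s$, add the fact with $u_s$ in place of every occurrence of $u_0$.

The map $g_s$ that sends $u_0$ to $u_s$ and fixes everything else embeds $\mathfrak A$ in $\mathfrak B$. Every tuple satisfying a guard in $\mathfrak B$ lies in the range of some $g_s$. By induction on guarded $\varphi$, for all $s$ at once,
$$\mathfrak A\models\varphi(\bar v)\quad\text{iff}\quad\mathfrak B\models\varphi(g_s\bar v).$$
The only nontrivial step is an existential quantifier from right to left. There the tuple satisfying the guard lies in the range of some $g_{s'}$. Its preimage extends $\bar v$, since collapsing the copies inverts both $g_s$ and $g_{s'}$. The hypothesis for $s'$ then applies.

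Thus $\mathfrak B\models\psi^+$, and the copies have the color of $u_0$. Treating one color at a time proves the claim.

We now compute a finite basis of $V$, in the manner of Valk and Jantzen (1985). Start with $B=\emptyset$. At each stage, ask whether $\psi^+$ has a model whose census $\lambda$ is above no member of $B$. For each $\kappa\in B$, this requires a color $c$ with $\kappa(c)=0<\lambda(c)$ or with $\lambda(c)<\kappa(c)$. The first condition is expressed by $\exists x\,c(x)$. The second is expressed by
$$\forall x\big(c(x)\supset x=z_1\lor\dots\lor x=z_{\kappa(c)-1}\big),$$
with new constants that need not be distinct. So the question is one of guarded satisfiability.

If the answer is yes, find a finite model by enumeration and add its census to $B$. No census in the resulting sequence is above an earlier one. There are only finitely many patterns of zero entries, and entries at colors with a conjunct $x=n$ are $0$ or $1$. Dickson's lemma therefore shows that the process stops.

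At that point, $V$ is the upward closure of the finite set $B$, which is Presburger definable. The spectrum consists of the members of $V$ with an infinite entry. ∎
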